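# A complete class theorem for lossy likelihoods and the MDL principle in lossy compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical approach to lossy compression replaces the search for a code by the choice of a distribution on the reproduction alphabet, from which an i.i.d. codebook is drawn. We prove that for memoryless sources nothing more general is needed. On arbitrary alphabets, with any bounded distortion function that satisfies a finite covering condition, every lossy code is matched to within a constant by a Bayesian mixture of i.i.d. random codebooks, on all memoryless sources simultaneously. The constant does not depend on the block length, the code or the source. It follows that two-part lossy MDL comes within $3\log n+O(1)$ of every code. We also derive a lossy version of Rissanen's theorem for real-valued sources under squared error. Finally, we show that the lossy index of resolvability can be of order $\sqrt n$ when the optimal redundancy is logarithmic.

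## Contents

1. Introduction
2. Principles and Main Results
3. A comparison theorem for the lossy likelihood
4. From codes to priors and back
5. Two Examples: Dimension and Overfitting
6. Conclusion

Appendix A. Proof of Lemma 2

## 1 Introduction

### 1.1 The Universal Lossy Compression Problem and Its Formulation

The theory of universal lossless compression rests on two reductions. Kraft's inequality turns codes into probability measures on strings. For memoryless sources, decision theory then turns these measures into priors, because Bayes codes are mixtures of i.i.d. distributions. Stochastic complexity, the $\frac k2\log n$ cost of a model, and the Minimum Description Length (MDL) principle are built on these reductions [2][18]. Madiman and Kontoyiannis [14] proposed a parallel theory for lossy compression. This paper establishes both reductions for that theory, with a bounded total error.

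Let the source alphabet $A$ and the reproduction alphabet $\hat A$ be standard Borel spaces. Fix a measurable distortion function $\rho\ge0$ on $A\times\hat A$ and a level $D>0$, and write

$$B(x^n,D)=\Big\{y^n\in\hat A^n:\sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\}.$$

**Definition 1.** *A code of block length $n$ is a measurable quantizer $\phi$ with countable range, satisfying $\phi(x^n)\in B(x^n,D)$ for all $x^n$, followed by a prefix-free binary encoding of its range. Its length in nats is $\mathrm{len}(x^n)$. A code may be random: it may depend measurably on a variable that is independent of the data and shared by encoder and decoder. Expectations include this variable.*

The redundancy of a code on an i.i.d. source $P$ is $E_P\,\mathrm{len}(X^n)-nR(P,D)\ge0$, where $R(P,D)$ is the rate-distortion function.

**Fact 1.** [Rate Function; see [4]] *For a distribution $Q$ on $\hat A$, let*

$$R(P,Q,D)=\sup_{\lambda\ge0}\Big[-\lambda D-E_P\log\int e^{-\lambda\rho(X,y)}Q(dy)\Big].\tag{1}$$

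*Then $R(P,D)=\inf_QR(P,Q,D)$.*

### 1.2 A Solution Paradigm: Codes, Measures and Priors

Kontoyiannis and Zhang [12] showed that lossy codelengths correspond to the quantities $-\log M(B(x^n,D))$, where $M$ is a distribution on $\hat A^n$, up to an error of about $\log n$. In [14], attention is confined to products $M=Q^n$, and $Q$ is selected by maximum likelihood or by MDL. Whether this is a theory of *optimal* universal coding depends on the cost of that restriction.

For one known source the cost is $O(\log n)$ [11]. For an arbitrary class of sources, the method of types gives the bound $(|\hat A|-1)\log(n+1)$. This is twice the entire MDL penalty, and it is vacuous when $\hat A$ is infinite.

Sharper results concern special situations. For the class of all sources on a finite alphabet, Yang and Zhang [21] found the fixed-rate redundancy. At fixed distortion they placed its coefficient of $\log n$ between $|\hat A|/2$ and $(|\hat A|+2)/2$, under regularity conditions. Particular mixtures are analyzed in [12][15][17]. For bounded real sources under squared error, Linder, Lugosi and Zeger [13] obtained a total distortion redundancy of $O(\sqrt{n\log n})$. For a single known source, Flamich et al. [8] characterize the optimal length to within a constant by an optimization over $n$-letter channels, and Fan [6] determines its logarithmic term.

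We show that the cost of mixing over i.i.d. codebooks, instead of using arbitrary codes, is bounded for every class of memoryless sources. One change to the paradigm is required: the prior must be placed on pairs $(Q,t)$, where $t$ is the intended codelength.

| Lossless coding | Lossy coding |
|---|---|
| Good codes correspond to priors on $Q$ | Good codes correspond to priors on $(Q,t)$ |
| Universality costs $\frac k2\log n$, with $k$ the dimension of the set of sources | In Theorem 4, $k$ is the dimension of the set of pairs $(Q^*,R(P,D))$ |
| Resolvability gives the order of the minimax redundancy, for bounded likelihood ratios | Resolvability can be $\sqrt n$ when the redundancy is $\log n$ |

Table 1: The two theories compared.

The main tool is a comparison, up to a constant factor, between the tails of a permutation sum and those of an independent sum. It uses a bound on permanents that is contained in McCullagh's asymptotic formula [16] (see also [5]). The closest result in spirit is that of Han and Niles-Weed [9], who bound the $\chi^2$-divergence between a permutation mixture and its i.i.d. counterpart, independently of $n$.

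### 1.3 Outline

Section 2 states the results. Section 3 proves the comparison of lossy likelihoods, and Section 4 converts it into coding theorems. Section 5 treats two examples, and Section 6 lists what remains open.

## 2 Principles and Main Results

### 2.1 Conventions and Notation

Logarithms are natural. The empirical distribution of $x^n$ is $\hat P_{x^n}$, and $\mathcal P(\hat A)$ is the set of distributions on $\hat A$. We write $\sigma$ for a uniformly random permutation of $\{1,\dots,n\}$, independent of everything else, and $\sigma x^n$ for the permuted string. Put

$$\overline{\mathrm{len}}(x^n)=E\,\mathrm{len}(\sigma x^n).$$

Then $E_P\,\overline{\mathrm{len}}(X^n)=E_P\,\mathrm{len}(X^n)$ for every i.i.d. source. Our standing assumption is the following.

> $(\star)$ The function $\rho$ takes values in $[0,1]$. There are $\eta\in(0,1]$ and a set $\hat A_0\subset\hat A$ of $N$ letters such that $\min_{y\in\hat A_0}\rho(x,y)\le D-\eta$ for all $x\in A$.

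After rescaling, $(\star)$ holds for every $D>0$ if $\rho$ is continuous on compact alphabets and $\min_y\rho(x,y)=0$ for all $x$. Let $U$ be the uniform distribution on $\hat A_0$.

Except in Theorem 4 and its proof, $C$ and $c$ denote positive constants that **depend only on $N$ and $\eta$**. They may change from line to line.

### 2.2 Likelihood-based lossy codelengths

Following [14], the lossy log likelihood is $L_n(Q,x^n)=-\log Q^n(B(x^n,D))$. Chernoff's bound gives

$$L_n(Q,x^n)\ge nR(\hat P_{x^n},Q,D)\ge nR(\hat P_{x^n},D).\tag{2}$$

**Definition 2.** *A prior is a probability measure $\Pi$ on $\mathcal P(\hat A)\times\{0,1,2,\dots\}$. The lossy stochastic complexity of $x^n$ is*

$$L_\Pi(x^n)=\min\{t:M_t(x^n)\ge e^{-t}\},\qquad M_t(x^n)=\int Q^n(B(x^n,D))\,\Pi(dQ,t),$$

*with $\min\emptyset=\infty$.*

The *Bayes code* of $\Pi$ has one random codebook for each $t$. Each word in it is generated by drawing $Q$ from $\Pi(\cdot\,|t)$ and then $n$ independent letters from $Q$. The encoder sends $t=L_\Pi(x^n)$ and the index of the first word of that codebook in $B(x^n,D)$. Details are in Section 4.

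**Definition 3.** *A list is a sequence of distributions $Q_j$ on $\hat A$, with penalties $\ell_j$ such that $\sum_je^{-\ell_j}\le1$. Its lossy MDL codelength is*

$$L_{\rm MDL}(x^n)=\min_j\,[\ell_j+L_n(Q_j,x^n)],$$

*and a minimizing $Q_j$ is a lossy MDL (LMDL) estimate.*

### 2.3 Main Results

**Theorem 1.** [Domination of Lossy Likelihoods] *For every $n$ and every exchangeable distribution $M$ on $\hat A^n$, there is a probability measure $\pi$ on $\mathcal P(\hat A)$ such that*

$$M(B(x^n,D))\le C\int Q^n(B(x^n,D))\,\pi(dQ)\qquad\text{for all }x^n\in A^n.$$

**Remark 1.** The lossless analogue is false. If $M$ is uniform on a balanced type class over $K$ letters, then on that class $M(x^n)/\max_QQ^n(x^n)$ has order $n^{(K-1)/2}$.

**Theorem 2.** [Codes–Priors Correspondence]

*(a) For every prior $\Pi$, the Bayes code satisfies $E\,\mathrm{len}(x^n)\le L_\Pi(x^n)+4$ for all $x^n$.*

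*(b) For every code there is a prior $\Pi$ such that, for all $x^n$,*

$$E\exp\Big\{\tfrac12\big[L_\Pi(x^n)-\mathrm{len}(\sigma x^n)\big]\Big\}\le C.\tag{3}$$

*In particular, $L_\Pi(x^n)\le\overline{\mathrm{len}}(x^n)+C$.*

Since $L_\Pi$ is permutation invariant, (3) also holds with an i.i.d. string $X^n$ in place of both $x^n$ and $\sigma x^n$. Taking expectations and using (2) gives our central result.

**Corollary 1.** [Bayes Codes Form a Complete Class] *For every code there is a Bayes code whose expected length exceeds that of the given code by at most $C$, for all i.i.d. sources simultaneously. For every class $\mathcal C$ of i.i.d. sources and every $n$, the minimax redundancy is within $C$ of*

$$\inf_\Pi\sup_{P\in\mathcal C}\big[E_PL_\Pi(X^n)-nR(P,D)\big].$$

*Moreover, every code satisfies $\overline{\mathrm{len}}(x^n)\ge nR(\hat P_{x^n},D)-C$ for all $x^n$.*

No smoothness of the class, uniqueness of the optimal reproduction, or positivity of the rate is assumed. Passing from mixtures to two-part descriptions costs a logarithm, with an absolute coefficient.

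**Theorem 3.** [Optimality of Lossy MDL] *For every code there is a random list, independent of the data, such that for all $x^n$,*

$$E\,L_{\rm MDL}(x^n)\le\overline{\mathrm{len}}(x^n)+3\log n+C.$$

*Conversely, for every list there is a code with $E\,\mathrm{len}(x^n)\le L_{\rm MDL}(x^n)+\log n+C$ for all $x^n$.*

The bounded error in Theorem 2 allows exact coefficients to be computed by statistical arguments. We do this for $A=\hat A=[0,1]$ and $\rho(x,y)=(x-y)^2$.

**Fact 2.** [Optimal Reproductions; [3][7][19]] *In this setting, suppose $R(P,D)>0$. There are $\lambda>0$ and a distribution $Q^*$ consisting of $m\ge2$ atoms $y_1,\dots,y_m\in(0,1)$ with the following properties. With $K(x,y)=e^{-\lambda\rho(x,y)}$, $f(x)=\int K(x,y)Q^*(dy)$ and $\gamma(y)=1-E_P[K(X,y)/f(X)]$,*

$$\gamma\ge0,\qquad\gamma(y_j)=0,\qquad E_P\int\rho(X,y)\frac{K(X,y)}{f(X)}Q^*(dy)=D.\tag{4}$$

*Conversely, (4) implies that $Q^*$ is optimal and that $R(P,D)=-\lambda D-E_P\log f(X)$.*

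Fix such a pair for each $P$, and call $m$ the *order* of $P$. Let $\omega(y)=\prod_j(y-y_j)^2$. Call $P$ *regular* if its support is infinite and $\gamma\ge c\,\omega$ on $[0,1]$ for some $c>0$. The second condition says that the atoms are the only zeros of $\gamma$ and that $\gamma''>0$ there. Let $\xi(Q)$ be the vector of the first $2m-1$ moments of $Q$, and put

$$\Phi(P)=\big(\xi(Q^*),R(P,D)\big)\in\mathbb R^{2m}.$$

**Theorem 4.** [Lossy Rissanen Theorem]

*(a) Let $\mathcal C$ be a class of sources of order $m$ such that $\Phi(\mathcal C)$ is covered by $O(r^{-k})$ balls of radius $r$ as $r\to0$. Then there are codes with redundancy at most $\frac{k+2}2\log n+O(1)$ at each $P\in\mathcal C$.*

*(b) Let $\nu$ be a probability measure on regular sources of order $m$, under which $\Phi$ is measurable and falls in any ball of radius $r$ with probability at most $Cr^k$. For every sequence of codes and every $\epsilon\in(0,1)$, the set of sources with redundancy below $(\frac{k+2}2-\epsilon)\log n$ has $\nu$-measure tending to zero.*

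*(c) Every total variation neighborhood of a regular source of order $m$ carries such a $\nu$ with $k=2m$.*

Part (a) always applies with $k=2m$. Mixing the priors over $m$ gives a single sequence of codes with redundancy at most

$$(m+1)\log n+O(1)$$

at *every* source on $[0,1]$ of positive rate. Parts (b) and (c) show that the coefficient $m+1$ is optimal in Rissanen's sense. The case $k=0$ agrees with the known-source coefficient in [6].

The last result concerns the extension of the Barron–Cover theory [1] that was sought in [14]. The lossy analogue of their index of resolvability, multiplied by $n$, is

$$\mathrm{Res}_n(P)=\min_j\,[\ell_j+nR(P,Q_j,D)]-nR(P,D).$$

In lossless coding with bounded likelihood ratios, the best worst-case resolvability gives the order of the minimax redundancy [10]. In lossy coding it does not.

**Theorem 5.** [Lossy MDL Must Sometimes Overfit] *Let $A=\{\pm1\}^{\mathbb N}$, $\hat A=\mathbb N\times\{\pm1\}$, $\rho(x,(k,\tau))=1\{x(k)\ne\tau\}$ and $D=\frac18$. For $\theta\in\{\pm1\}^{\mathbb N}$, let $P_\theta$ be the law obtained by flipping the coordinates of $\theta$ independently with probability $\frac14$.*

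*(a) There is a deterministic code with redundancy at most $\frac12\log n+C$ at every $P_\theta$.*

*(b) There is $\epsilon>0$ such that, for all large $n$ and every list, $\mathrm{Res}_n(P_\theta)\ge\epsilon\sqrt n$ outside a set of $\theta$ of fair-coin probability at most $e^{-\sqrt n}$.*

Theorem 3 nevertheless provides a list with $E\,L_{\rm MDL}\le nR(P_\theta,D)+O(\log n)$. On average over $\theta$, its LMDL estimate therefore fits the sample better than it fits the source, by at least order $\sqrt n$. The same is true of any list with redundancy $o(\sqrt n)$.

## 3 A comparison theorem for the lossy likelihood

### 3.1 Permutation sums and independent sums

Let $(r_{ij})$ be an $n\times n$ matrix with entries in $[0,1]$. Let $J_1,\dots,J_n$ be independent and uniform on $\{1,\dots,n\}$, and put

$$T=\sum_ir_{iJ_i},\qquad T'=\sum_ir_{i\sigma(i)}.$$

In this subsection, constants depend only on a parameter $\Lambda\ge1$.

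**Proposition 1.** *For all $n$, all such matrices and all real $t$,*

$$\Pr(T'\le t)\le C\sup_{s\ge0}e^{-\Lambda s}\Pr(T\le t+s).$$

We need four lemmas. The first collects consequences of the Berry–Esseen theorem.

**Lemma 1.** *Let $S$ be a sum of independent variables, each confined to an interval of length $1$. Suppose $S$ has mean $0$ and variance $v$. Then:*

*(i) $\Pr(S\in I)\le(h+2)/\sqrt v$ for every interval $I$ of length $h$;*

*(ii) $\Pr(-h-20\le S\le20)\ge\frac13\min\{1,h/\sqrt v\}$ for $0<h\le\infty$;*

*(iii) $\Pr(-9\le S\le0)\ge1/\sqrt v$ if $v\ge81$.*

*Proof.* The distribution function of $S/\sqrt v$ is within $1/\sqrt v$ of the standard normal one, which gives (i). The normal mass of $[0,z]$ is at least $\min\{z,1\}/3$. This gives (iii). It also gives (ii) when $\sqrt v>10$, since the mass of $[0,20/\sqrt v]$ then covers the error $2/\sqrt v$. When $\sqrt v\le10$, (ii) follows from Chebyshev's inequality. □

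For any variable $S$ and any $\lambda>0$, summing over intervals gives

$$E[e^{\lambda(S-t)};S\le t]\le2\sup_{|I|=1/\lambda}\Pr(S\in I).\tag{5}$$

The next lemma follows from McCullagh's formula [16]. Appendix A gives a short direct proof.

**Lemma 2.** *Let $b$ be a positive $n\times n$ matrix whose rows and columns all have average $1$. Suppose $b_{ij}b_{kl}\le\kappa\,b_{il}b_{kj}$ for all indices. Then $\operatorname{per}(b)/n!$ is bounded by a constant depending only on $\kappa$.*

Fix $\lambda\in[0,\Lambda]$ and define

$$a_{ij}=\frac{e^{-\lambda r_{ij}}}{n^{-1}\sum_le^{-\lambda r_{il}}},\qquad\bar a_j=\frac1n\sum_ia_{ij},\qquad\chi=\sum_j(\bar a_j-1)^2.$$

Tilting by $e^{-\lambda T}$ keeps the $J_i$ independent, with laws $(a_{ij}/n)_j$. Let $\mu$ and $v$ be the mean and variance of $T$ under this tilt.

Decompose $r_{ij}=\bar r_i+\beta_j+\tilde r_{ij}$, where $\bar r_i$ is the row average, $\sum_j\beta_j=0$, and $\tilde r$ has zero row and column sums. Put $w=n^{-1}\sum_{ij}\tilde r_{ij}^2$.

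The permutation sum fluctuates only through $\tilde r$, so it may be much more concentrated than $T$. The next lemma shows that this forces $\chi$ to be large, and that a large $\chi$ carries an exponential cost.

**Lemma 3.** *We have $Ee^{-\lambda T'}\le Ce^{-c\chi}Ee^{-\lambda T}$ and $\lambda^2v\le C(\lambda^2w+\chi)$.*

*Proof.* The ratio of the two expectations is $\operatorname{per}(a)/n!$. By Sinkhorn's theorem [20], $a_{ij}=\alpha_ib_{ij}\alpha'_j$, where $\alpha,\alpha'$ are positive and $b$ has row and column averages $1$. Lemma 2 applies to $b$ with $\kappa=e^{2\Lambda}$. By Jensen's inequality in each column,

$$\log\frac{\operatorname{per}(a)}{\operatorname{per}(b)}=\sum_i\log\alpha_i+\sum_j\log\alpha_j'=\sum_j\sum_i\frac{b_{ij}}n\log\frac{a_{ij}}{b_{ij}}\le\sum_j\log\bar a_j.$$

Since $\sum_j(\bar a_j-1)=0$ and $\bar a_j\le e^\Lambda$, the last sum is at most $-c\chi$. This proves the first claim.

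For the second, let $|\cdot|$ be the Euclidean norm. Since $a_{ij}\le e^\Lambda$,

$$v\le e^\Lambda n^{-1}\sum_{ij}(r_{ij}-\bar r_i)^2=e^\Lambda(w+|\beta|^2).$$

Let $F(z)_j=e^{-\lambda z_j}/(n^{-1}\sum_le^{-\lambda z_l})$, so that row $i$ of $a$ is $F(\beta+\tilde r_{i\cdot})$. On the segment from $\beta$ to $\beta+\tilde r_{i\cdot}$, any two coordinates differ by at most $1$. The Jacobian $-\lambda(\operatorname{diag}F-FF^\top/n)$ therefore has norm at most $\lambda e^\Lambda$ there. Averaging over $i$ gives $|\bar a-F(\beta)|^2\le C\lambda^2w$.

Finally, $\log F(\beta)$ differs from $-\lambda\beta$ by a constant vector, and $\beta$ sums to zero. Hence

$$\lambda^2|\beta|^2\le|\log F(\beta)|^2\le C|F(\beta)-\mathbf 1|^2\le C(\chi+\lambda^2w).\qquad\square$$

**Lemma 4.** *Under the law on permutations proportional to $e^{-\lambda T'}$, every interval $I$ of length $h$ satisfies $\Pr(T'\in I)\le C(1+h)/\sqrt w$.*

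*Proof.* We may assume $w\ge8$, and hence $n\ge8$. Let

$$\delta(i,i',j,j')=r_{ij}+r_{i'j'}-r_{ij'}-r_{i'j}.$$

This is unchanged when $r$ is replaced by $\tilde r$. Expanding the square shows that the sum of $\delta^2$ over all four indices is $4n^3w$.

For a set $F$ of four rows, let $H(F)$ be the sum of $\delta^2$ over $i,i'\in F$ and $j,j'\in\sigma(F)$. It is bounded by an absolute constant. Each quadruple $(i,i',j,j')$ is counted for at least one $F$, namely any $F$ containing $i,i',\sigma^{-1}(j),\sigma^{-1}(j')$. So, for every $\sigma$, the average $\bar H$ of $H$ over all $F$ satisfies

$$\bar H\ge4n^3w\Big/\binom n4\ge96w/n.$$

Independently of $\sigma$, choose $k=\lfloor n/4\rfloor$ disjoint sets $F_1,\dots,F_k$ of four rows uniformly at random, and put $V=\sum_lH(F_l)$. Given $\sigma$, the mean of $V$ is $k\bar H\ge12w$. Any two of the sets are distributed as independent sets conditioned to be disjoint, so

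$$E[H(F_1)H(F_2)\,|\,\sigma]\le(1+C/n)\bar H^2.$$

Thus $\mathrm{Var}(V|\sigma)\le Ck\bar H+Ck^2\bar H^2/n\le Ck\bar H$. Chebyshev's inequality gives $\Pr(V<6w)\le C/w$.

Now condition instead on the sets $F_l$, their images $\sigma(F_l)$, and the values of $\sigma$ on the remaining rows. This determines $V$. The restrictions of $\sigma$ to the $F_l$ are then independent, and each takes each of its 24 possible values with probability at least $e^{-4\Lambda}/24$. Every $\delta$ counted in $H(F_l)$ is the difference of two possible values of $\sum_{i\in F_l}r_{i\sigma(i)}$. The conditional variance of $T'$ is therefore at least $cV$.

On $\{V\ge6w\}$, Lemma 1(i) applied to the centered version of $T'/4$ bounds the conditional probability of $T'\in I$ by $C(1+h)/\sqrt w$. Adding $\Pr(V<6w)$ finishes the proof. □

*Proof of Proposition 1.* Choose $\lambda$ to minimize $G(\lambda)=e^{\lambda t}Ee^{-\lambda T}$ over $[0,\Lambda]$. The derivative of $\log G$ is $t-\mu$. Thus $\mu<t$ forces $\lambda=0$, and $\mu>t$ forces $\lambda=\Lambda$. In every case,

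$$\lambda\mu-\Lambda(\mu-t)^+=\lambda t.$$

Take $s=(\mu-t)^++20$. Apply Lemma 1(ii) with $h=1/\lambda$ under the tilted law, and undo the tilt. This gives

$$e^{-\Lambda s}\Pr(T\le t+s)\ge e^{-\Lambda s}\,Ee^{-\lambda T}\,\frac{e^{\lambda(\mu-20)-1}}{3(1+\lambda\sqrt v)}\ge\frac{c\,G(\lambda)}{1+\lambda\sqrt v}.\tag{6}$$

If $\lambda=0$, the right side is a constant and we are done. Otherwise, tilt the permutation law and use (5), Lemma 4 and the first part of Lemma 3:

$$\Pr(T'\le t)\le\frac{Ce^{\lambda t}Ee^{-\lambda T'}}{1+\lambda\sqrt w}\le\frac{Ce^{-c\chi}G(\lambda)}{1+\lambda\sqrt w}.\tag{7}$$

By the second part of Lemma 3, $1+\lambda\sqrt v\le C(1+\lambda\sqrt w)(1+\sqrt\chi)$. Since $(1+\sqrt\chi)e^{-c\chi}$ is bounded, (6) and (7) prove the claim. □

### 3.2 Proof of Theorem 1

It remains to remove the extra distortion $s$ at a cost linear in $s$. We repair a few letters, an idea related to the post-correction of [15]. Here the repair is built into the coding distribution. For $Q\in\mathcal P(\hat A)$ define

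$$Q_{(k)}=(1-p_k)Q+p_kU,\qquad p_k=\min\{k/n,1\},\qquad\pi_Q=\sum_{k\ge0}2^{-k-1}\delta_{Q_{(k)}}.$$

**Lemma 5.** *Let $\Lambda=(2N/\eta)\log(2N)$. If $Y^n\sim Q^n$ and $T=\sum_i\rho(x_i,Y_i)$, then for all $s\ge0$,*

$$\Pr(T\le nD+s)\le Ce^{\Lambda s}\int\tilde Q^n(B(x^n,D))\,\pi_Q(d\tilde Q).$$

*Proof.* Let $k=\lceil2Ns/\eta+8N/\eta^2\rceil$. We claim that

$$Q_{(k)}^n(B(x^n,D))\ge\tfrac12N^{-k}\Pr(nD<T\le nD+s).\tag{8}$$

For $k\ge n$ this follows from $U^n(B(x^n,D))\ge N^{-n}$. Suppose $k<n$, and choose $z_i\in\hat A_0$ with $\rho(x_i,z_i)\le D-\eta$. Mark each position independently with probability $p=k/n$, and replace each marked $Y_i$ by an independent letter drawn from $U$. The new string has law $Q_{(k)}^n$.

The event that every marked position $i$ receives $z_i$ is independent of $Y^n$. Its probability is $(1-p+p/N)^n\ge N^{-k}$. Given this event, the marks are independent with a common probability $p'\ge p/N$.

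Fix $Y^n$ with $nD<T\le nD+s$. The gains $\rho(x_i,Y_i)-\rho(x_i,z_i)$ lie in $[-1,1]$ and sum to at least $n\eta$. The total gain over the marked positions thus has mean at least $p'n\eta\ge2s$ and variance at most $p'n$. By Chebyshev's inequality it falls below half its mean with probability at most $4/(p'n\eta^2)\le\frac12$. This proves (8).

Keeping the terms $0$ and $k$ of $\pi_Q$ now bounds $\Pr(T\le nD+s)$ by $4(2N)^k$ times the integral. Finally, $4(2N)^k\le Ce^{\Lambda s}$. □

Given $x^n$ and $y^n$, apply Proposition 1 to $r_{ij}=\rho(x_i,y_j)$ and $t=nD$. The independent sum is the variable $T$ of Lemma 5 for $Q=\hat P_{y^n}$. Writing $\pi_{y^n}$ for the corresponding $\pi_Q$, we obtain

$$\Pr\big(y^n\in B(\sigma x^n,D)\big)=\Pr\big(\sigma y^n\in B(x^n,D)\big)\le C\int Q^n(B(x^n,D))\,\pi_{y^n}(dQ).\tag{9}$$

Integrating against the exchangeable distribution $M$ proves Theorem 1, with $\pi=\int\pi_{y^n}M(dy^n)$. □

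## 4 From codes to priors and back

*Proof of Theorem 2(a).* Let $w_t$ be the $\Pi$-probability of $t$. For $t=L_\Pi(x^n)<\infty$ we have $w_t\ge M_t(x^n)\ge e^{-t}$. Each word of codebook $t$ lies in $B(x^n,D)$ with probability at least $e^{-t}/w_t$.

Divide this infinite codebook into groups of $\lceil e^tw_t\rceil$ words. Each group contains a match with probability at least $1-1/e$. Using a Golomb code for the index, the encoder sends:

1. one flag bit;
2. the value $t$, in $\lceil\log_2(1/w_t)\rceil$ bits;
3. the number of the first successful group, in unary;
4. the position within that group, in $\lceil\log_2(e^tw_t)\rceil$ bits.

The third item has mean length less than two bits. The expected total is at most $t+5\log2<t+4$ nats.

If there is no match, or if $L_\Pi(x^n)=\infty$, the flag signals an escape and a word of $\hat A_0^n$ is sent. A word with several descriptions is given its shortest one. □

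*Proof of Theorem 2(b).* For a word $y^n$ in the range of the code, let $\ell(y^n)$ be its length in nats, rounded up. Define

$$\Pi=(1-e^{-1/2})\,E\sum_{y^n}\sum_{u\ge0}e^{-\ell(y^n)-u/2}\;\pi_{y^n}\otimes\delta_{\ell(y^n)+u},$$

where the expectation is over the randomness of the code. By Kraft's inequality the total mass is at most $1$. Place any missing mass arbitrarily.

Let $\ell^*=\ell(\phi(\sigma x^n))$. Given the code, the probability that $\phi(\sigma x^n)=y^n$ is at most the left side of (9). Therefore

$$e^tM_t(x^n)\ge c\,E\big[e^{(t-\ell^*)/2};\ \ell^*\le t\big].$$

The right side tends to infinity with $t$, so $L_\Pi(x^n)$ is finite. If $L_\Pi(x^n)=0$, then (3) is trivial. Otherwise take $t=L_\Pi(x^n)-1$, for which the left side is less than $1$. This gives $Ee^{(L_\Pi(x^n)-\ell^*)/2}\le C$, and (3) follows because $\ell^*\le\mathrm{len}(\sigma x^n)+1$. Jensen's inequality gives the last assertion. □

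*Proof of Theorem 3.* Let $t_1=\lceil n\log N\rceil+1$. Take the $Q$-marginal of the prior from Theorem 2(b), and let $\pi$ be its equal mixture with $\delta_U$. Draw $Q_1,Q_2,\dots$ independently from $\pi$, and set

$$\ell_j=\log j+2\log(1+\log j)+1.$$

These penalties satisfy $\sum_je^{-\ell_j}\le1$.

Fix $x^n$. Put $p(Q)=Q^n(B(x^n,D))$ and $L=\min\{L_\Pi(x^n)+1,t_1\}$, so that $\int p\,d\pi\ge e^{-L}$. Since

$$p\le e^{-L-1}+\sum_{k=1}^{L+1}e^{1-k}1\{p>e^{-k}\},$$

some $k$ in this range has $\pi(p>e^{-k})\ge e^{k-L-2}/(L+1)$. The first index $J$ with $p(Q_J)>e^{-k}$ is geometric, so

$$E\log J\le L-k+2+\log(L+1).$$

By Jensen's inequality, $E\,L_{\rm MDL}(x^n)\le E\ell_J+k\le L+3\log(L+1)+5$. This proves the first claim.

For the converse, give mass $e^{-\ell_j}/(2t_1)$ to $(Q_j,t)$ for $1\le t\le t_1$, and give the remaining mass to $(U,t_1)$. Then $L_\Pi\le t_1$, and hence $L_\Pi\le L_{\rm MDL}+\log(2t_1)+1$. Apply Theorem 2(a). □

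**Remark 2.** When $A$ is finite, shared randomness is unnecessary except at very low rates. There is a deterministic code with $\overline{\mathrm{len}}(x^n)\le L_\Pi(x^n)+C$ for all $x^n$ such that

$$nR(\hat P_{x^n},D)\ge2\log n+\log\log(2|A|)+C.$$

Indeed, by (9) and (2), one word matches at most a fraction $q=Ce^{-nR(\hat P_{x^n},D)}$ of the permutations of $x^n$. Suppose a fraction $u\ge1/n$ is unmatched when a group of words begins. If the group matches less than $u/4$, then the conditional means of its successive gains add up to at least $3u/4$. By the martingale form of Chernoff's bound, this has probability at most $e^{-u/(5q)}$.

A union bound over $x^n$ and the first $\lceil4\log n\rceil+1$ groups gives a realization with no such failure. The mean group number is then bounded. Using the escape for the remaining fraction, which is at most $1/n$, costs only a constant.

## 5 Two Examples: Dimension and Overfitting

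### 5.1 Real sources under squared error

We prove Theorem 4. Constants may now depend on $P$, $\mathcal C$ and $\nu$. Write $R=R(P,D)$ and $J_n=-\lambda nD-\sum_i\log f(X_i)$, so that $EJ_n=nR$. For any $Q$, let

$$f_Q(x)=\int K(x,y)Q(dy),\quad g_Q=\frac{f_Q}f-1,\quad\Delta=\xi(Q)-\xi(Q^*),\quad\Omega=\int\omega\,dQ.$$

By Hermite interpolation at the double nodes $y_j$, a smooth function $F(x,y)$ equals a polynomial in $y$ of degree less than $2m$, plus $\omega(y)$ times a continuous function. Hence

$$\sup_x\Big|\int F(x,y)\,(Q-Q^*)(dy)\Big|\le C_F(|\Delta|+\Omega).\tag{10}$$

For $F=K/f$, the interpolation formula reads

$$g_Q(x)=\langle H(x),\Delta\rangle+\int e(x,y)\,\omega(y)\,Q(dy),\tag{11}$$

with $H$ and $e$ continuous. Also $E_Pg_Q=-\int\gamma\,dQ$, and $\gamma\le C\omega$ because $\gamma$ and $\gamma'$ vanish at the $y_j$.

The variance $\mathrm{Var}_{Q^*}\rho(x,Y)$ vanishes for at most one $x$, and $P$ is not a point mass. By (10) and Hoeffding's inequality, outside an event of exponentially small probability,

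$$\sum_i\mathrm{Var}_Q\,\rho(X_i,Y)\ge cn\quad\text{for all }Q\text{ with }|\Delta|^2+\Omega\le c.\tag{12}$$

Let $\psi(s)=-sD-n^{-1}\sum_i\log\int e^{-s\rho(X_i,y)}Q(dy)$ and $T=\sum_i\rho(X_i,Y_i)$. Write $E_s$ for expectation over $Y^n$ under $Q^n$ tilted by $e^{-sT}$. Then

$$Q^n(B(X^n,D))=e^{-n\psi(s)}E_s\big[e^{s(T-nD)};T\le nD\big],\tag{13}$$

and $n\psi(\lambda)=J_n-\sum_i\log(1+g_Q(X_i))$. For $0\le s\le2\lambda$, tilting changes the variances in (12) by bounded factors.

*Proof of Theorem 4(a).* Choose $O(n^{k/2})$ sources $P'\in\mathcal C$ whose images form a $2n^{-1/2}$-net of $\Phi(\mathcal C)$. Put half of the prior on $(U,\lceil n\log N\rceil+1)$, so that $L_\Pi=O(n)$ always. For the other half, choose $P'$ uniformly from the net and take its optimal reproduction. Then draw $t\ge0$ with probability proportional to

$$\big(1+|t-nR(P',D)|/\sqrt n\big)^{-2}.$$

Fix $P\in\mathcal C$. Let $P'$ be a nearest net point and $Q$ its optimal reproduction, so that $|\Delta|\le2n^{-1/2}$. We first show that $\Omega=O(1/n)$.

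Let $p^*$ and $p$ be the monic polynomials of degree $m$ vanishing at the atoms of $Q^*$ and $Q$ respectively. Put $h=p^*-p$, which has degree less than $m$. With $|h|$ the norm of its coefficient vector, for large $n$,

$$c|h|^2\le\int h^2dQ=\Omega=\int hp^*\,d(Q-Q^*)\le C|h||\Delta|.$$

The first inequality holds for $Q^*$, and so also for $Q$ when $\Delta$ is small. Thus $\Omega\le C|\Delta|^2$.

It follows that $\|g_Q\|_\infty=O(n^{-1/2})$ and $E_Pg_Q=O(1/n)$. Together with (4) and (10), this gives

$$E[n\psi(\lambda)]=nR+O(1),\qquad E[n\psi'(\lambda)^2]=O(1).$$

By (12) and Hoeffding's inequality, outside an exponentially rare event, $\psi''\le-c$ on $[\lambda/2,2\lambda]$ and $\psi'$ vanishes at some $s$ in this interval. Then $\psi(s)\le\psi(\lambda)+C\psi'(\lambda)^2$ and $E_sT=nD$. By (13) and Lemma 1(iii),

$$L_n(Q,X^n)\le G:=n\psi(\lambda)+Cn\psi'(\lambda)^2+\tfrac12\log n+C.$$

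Let $t_0=G+\frac{k+1}2\log n$ and $z=1+|t_0-nR(P',D)|/\sqrt n$. For a large enough constant $C'$, the integer $t=\lceil t_0+2\log z+C'\rceil$ satisfies $M_t(X^n)\ge e^{-t}$.

Since $Ez=O(1)$ and the rare event contributes $o(1)$, we get $EL_\Pi(X^n)\le nR+\frac{k+2}2\log n+O(1)$. Theorem 2(a) completes the proof. □

*Proof of Theorem 4(b).* Let $P$ be regular. The analytic functions $K(\cdot,y_j)$ and $\partial_yK(\cdot,y_j)$ are linearly independent, and they remain so in $L^2(P)$ because the support of $P$ is infinite. Hermite interpolation is an invertible linear map, so the components of $H$ are also linearly independent in $L^2(P)$.

Apply to (11) the central limit theorem for $H$ and the uniform law of large numbers for $e(\cdot,y)$, and use $\gamma\ge c\,\omega$. With probability tending to one, uniformly in $Q$,

$$\frac1n\sum_ig_Q(X_i)\le-c\,\Omega+O_P(n^{-1/2})|\Delta|,\qquad\frac1n\sum_ig_Q(X_i)^2\ge c|\Delta|^2-C\Omega.$$

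The $g_Q$ are uniformly bounded, so $\log(1+g_Q)\le g_Q-c'g_Q^2$ for all small $c'>0$. Taking $c'$ small enough to absorb the term $C\Omega$ yields

$$\sum_i\log(1+g_Q(X_i))\le O_P(1)-cn(|\Delta|^2+\Omega).\tag{14}$$

Take $s=\lambda$ in (13). For the distributions $Q$ covered by (12), the expectation in (13) is $O(n^{-1/2})$, by (5) and Lemma 1(i). For all other $Q$, half of the exponent in (14) supplies this factor. So there are variables $Z_n=O_P(1)$ such that

$$Q^n(B(X^n,D))\le Z_n\,n^{-1/2}e^{-J_n-cn|\Delta|^2}\qquad\text{for all }Q.\tag{15}$$

Let $\Pi$ be the prior that Theorem 2(b) assigns to the code. Put

$$q_t=\int e^{-cn|\Delta|^2}\,\Pi(dQ,t),\qquad u=\Big(\frac{k+2}2-\frac\epsilon2\Big)\log n.$$

With probability tending to one, $Z_n\le\log n$ and $|J_n-nR|\le\frac12\sqrt n\log n$. Suppose that, in addition, $t=L_\Pi(X^n)\le J_n+u$. Then (15) gives

$$1\le(\log n)\,n^{-1/2}e^{t-J_n}q_t.$$

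This forces $t\ge J_n$, and so $|t-nR|\le\sqrt n\log n$ for large $n$.

The variance of $J_n$ is a positive multiple of $n$, since $f$ is analytic and not constant. By (5) and Lemma 1(i), $E[e^{t-J_n};t-J_n\le u]\le Ce^u/\sqrt n$. Markov's inequality and a sum over $t$ now give

$$\Pr(L_\Pi(X^n)\le J_n+u)\le o(1)+\frac{Ce^u\log n}n\Big[\Pi_n(P)+e^{-c\log^2n}\Big],\tag{16}$$

where $\Pi_n(P)$ is the prior probability that $(\xi(Q),t/n)$ lies within $2n^{-1/2}\log n$ of $\Phi(P)$.

By Fubini's theorem, $\int\Pi_n\,d\nu\le Cn^{-k/2}\log^kn$. Hence the left side of (16) tends to zero in $\nu$-probability. By (3), so does

$$\Pr\big(\mathrm{len}(X^n)-J_n\le u-\tfrac\epsilon4\log n\big).$$

To pass to expectations we use the argument of [11]. On $\{\phi(X^n)=y^n\}$ we have $e^{J_n}\le\prod_iK(X_i,y_i)/f(X_i)$, and this product has mean at most $1$ by (4). Kraft's inequality gives $Ee^{J_n-\mathrm{len}}\le1$. The negative part of $\mathrm{len}-J_n$ therefore has mean at most $1$, and the claim follows. □

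*Proof of Theorem 4(c).* Let $P$ be regular and set $\mu_0=P/f$. Keep $\lambda$ fixed. Let $Q$ have $m$ atoms, with locations $y_j'$ and weights close to those of $Q^*$, and let $R'$ be close to $R$. We seek a measure $\mu=(1+h)\mu_0$ such that

$$\int K(x,y_j')\,d\mu=1,\qquad\int\partial_yK(x,y_j')\,d\mu=0,$$

$$\iint\rho K\,dQ\,d\mu=D,\qquad-\int f_Q\log f_Q\,d\mu=R'+\lambda D.$$

At $(Q^*,R)$ these equations hold with $h=0$.

At that point the $2m+2$ integrands, as functions of $x$, are linearly independent. The first $2m+1$ are $e^{-\lambda x^2}$ times linearly independent exponential polynomials, and are entire. The last is not entire, because a sum of at least two distinct exponentials has a complex zero. All are real-analytic, so they are also independent in $L^2(\mu_0)$.

Their Gram matrix is thus invertible near $(Q^*,R)$. The equations have a solution $h$ in the span of the integrands, and $\|h\|_\infty\to0$ as $(Q,R')\to(Q^*,R)$.

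The function $1-\int K(x,\cdot)\,d\mu$ is $C^2$-close to $\gamma$ and has double zeros at the $y_j'$. It is therefore at least $c\prod_j(y-y_j')^2$. By Fact 2, $f_Q\mu$ is a regular source close to $P$, with $\Phi=(\xi(Q),R')$.

Finally, $\xi$ is a local diffeomorphism in the locations and weights, since a confluent Vandermonde matrix is invertible. Choosing the locations, $m-1$ weights and $R'$ uniformly from a small ball gives the required $\nu$. □

### 5.2 A class on which resolvability fails

*Proof of Theorem 5.* Let $R_0=\frac18\log\frac12+\frac78\log\frac76$. This is the relative entropy between Bernoulli$(\frac18)$ and Bernoulli$(\frac14)$.

Given $Q$, put $a_k=Q(k,+1)-Q(k,-1)$, so that $\|a\|_1\le1$. Then

$$s_Q(x):=\int\rho(x,y)Q(dy)=\tfrac12(1-\langle a,x\rangle).$$

Under $P_\theta$, this has mean $\frac14+\frac14(1-\langle a,\theta\rangle)$ and variance $\frac3{16}\|a\|_2^2$.

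Take $e^{-\lambda}=\frac37$ in (1). The function $h(s)=-\log(1-\frac47s)$ has first and second derivatives bounded below by positive constants on $[0,1]$, and $-\lambda D+h(\frac14)=R_0$. Hence

$$R(P_\theta,Q,D)\ge-\lambda D+E\,h(s_Q(X))\ge R_0+c\big(1-\langle a,\theta\rangle+\|a\|_2^2\big).\tag{17}$$

In particular, $R(P_\theta,D)\ge R_0$.

(a) The encoder finds the first $k$ for which at least $\frac78$ of the signs $x_1(k),\dots,x_n(k)$ have a common value $\tau$. It reproduces $x^n$ by repeating the letter $(k,\tau)$. If there is no such $k$, it escapes and sends $x_1(1),\dots,x_n(1)$.

Under every $P_\theta$, the index $k$ has the same geometric law. By Stirling's formula, its success probability is at least $cn^{-1/2}e^{-nR_0}$. A Golomb code for $k$, with one bit for $\tau$ and one flag bit, has expected length at most $nR_0+\frac12\log n+C$. This proves (a), and it also shows that $R(P_\theta,D)=R_0$.

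(b) Suppose $\mathrm{Res}_n(P_\theta)<\epsilon\sqrt n$. By (17), for large $n$, some member of the list has

$$\ell_j\le\epsilon\sqrt n,\qquad\|a\|_2^2\le\frac{\epsilon}{c\sqrt n},\qquad\langle a,\theta\rangle\ge\frac12.$$

At most $e^{\epsilon\sqrt n}$ members satisfy the first condition. For a member satisfying the second, Hoeffding's inequality bounds the fair-coin probability of the third by $e^{-c\sqrt n/(8\epsilon)}$. If $\epsilon$ is small enough, the union bound is at most $e^{-\sqrt n}$. □

## 6 Conclusion

For memoryless sources, we have compared three notions of lossy codelength:

1. the length of an arbitrary code;
2. the lossy stochastic complexity $L_\Pi$;
3. the lossy MDL codelength $L_{\rm MDL}$.

The expected lengths achievable with the first two agree to within a constant. Those achievable with the third agree with them to within $3\log n$ plus a constant. The restriction to i.i.d. coding distributions in [14] is therefore justified for every class of memoryless sources, on any alphabets satisfying $(\star)$. The analogy with lossless coding still has limits: the rate counts as a parameter of the model, and an optimal description may have to overfit.

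Several questions remain open. The constant produced by our proof grows very quickly with $N/\eta$, and we do not know its correct size. Unbounded distortion functions are not covered. The argument relies on permutation symmetry, so it does not identify a complete class for sources with memory. Finally, Bayes codes require an exponential search, and the construction of practical codes with the same guarantee is not addressed here.

## A Proof of Lemma 2

Let $z_n$ be the supremum of $\operatorname{per}(b)/n!$ over the matrices in the lemma. Averaging the cross-ratio inequalities over $k$ and $l$ gives $1/\kappa\le b_{ij}\le\kappa$, so $z_n$ is finite. It suffices to show that $z_n\le(1+O(n^{-2}))z_{n-1}$. All implied constants depend only on $\kappa$.

Let $b^{ij}$ be the minor obtained by deleting row $i$ and column $j$. Let $(i,j)$ be random, with law $b_{ij}/n^2$. Expanding along each row and averaging gives

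$$\frac{\operatorname{per}(b)}{n!}=E\,\frac{\operatorname{per}(b^{ij})}{(n-1)!}.$$

Write $b^{ij}_{kl}=\alpha_kb'_{kl}\alpha'_l$, where $b'$ has row and column averages $1$. Scaling preserves cross-ratios, so $\operatorname{per}(b')/(n-1)!\le z_{n-1}$. The weighted arithmetic-geometric mean inequality, applied in each row, bounds $\prod_k\alpha_k\prod_l\alpha_l'$. It gives, for any $u\in\mathbb R^n$,

$$\frac{\operatorname{per}(b^{ij})}{(n-1)!}\le z_{n-1}\prod_{l\ne j}e^{-u_l/n}\prod_{k\ne i}\Big[\frac1{n-1}\sum_{l\ne j}b_{kl}e^{u_l/n}\Big].\tag{18}$$

Use the normalized inner product $\langle u,u'\rangle=n^{-1}\sum_lu_lu_l'$. Let $B=((b_{kl}-1)/n)_{k,l}$ and $G=B^\top B$. Let $d_i=(b_{il}-1)_l$ and $e_j=(b_{kj}-1)_k$.

Suppose $u$ has zero sum and bounded entries. The $k$th bracket in (18) is

$$\frac n{n-1}\Big[1+\frac{(Bu)_k-b_{kj}}n+\frac1{n^2}\Big(\frac1{2n}\sum_lb_{kl}u_l^2-b_{kj}u_j\Big)+O(n^{-3})\Big].$$

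Take logarithms and sum over $k\ne i$, using $(n-1)\log\frac n{n-1}=1-\frac1{2n}+O(n^{-2})$. The right side of (18) becomes $z_{n-1}\exp\{\zeta/n+O(n^{-2})\}$, where

$$\zeta=b_{ij}-1-\langle d_i,u\rangle+\tfrac12\|u\|^2-\tfrac12\|Bu-e_j\|^2.$$

Set $g=d_i-B^\top e_j$ and choose $u=(I-G)^{-1}g$. On zero-sum vectors, $B$ acts as the nonnegative matrix $((b_{kl}-1/\kappa)/n)$, whose row and column sums are $1-1/\kappa$. So $B$ and $B^\top$ preserve these vectors and contract their supremum norm. The Neumann series shows that $u$ has zero sum and bounded entries, as required. With this choice,

$$\zeta=b_{ij}-1-\tfrac12\|e_j\|^2-\tfrac12\langle g,(I-G)^{-1}g\rangle.$$

We have $E(b_{ij}-1)=E\|e_j\|^2=\operatorname{tr}G$. Also $E[d_i\,|\,j]=B^\top e_j$, so

$$n^{-1}E\,gg^\top=n^{-1}E\,d_id_i^\top-B^\top\big(n^{-1}E\,e_je_j^\top\big)B=G-G^2.$$

Hence $E\langle g,(I-G)^{-1}g\rangle=\operatorname{tr}G$, and $E\zeta=0$. Since $\zeta$ is bounded, $Ee^{\zeta/n}=1+O(n^{-2})$. This proves the recursion and the lemma. □
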